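# The optimal consensus rate for delayed opinion dynamics with common influencers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Hegselmann–Krause models with $N$ agents, constant pair-dependent delays at most $\tau$, influence functions with values in $[\psi_0,K]$, and a common influencer for each pair of agents. Let the ratio $\psi_0/K<1$ be fixed and let $K\tau$ be large. The known estimate gives a consensus time of order $N\tau e^{K\tau}$. For $N\ge7$ and opinions of dimension at least two, we prove that the worst-case time is
$$K^{-1}\Big(e^{\Theta(K\tau)}+N\,e^{\Theta(K\tau/\sqrt{\log K\tau})}\Big).$$
The upper bound holds in every dimension and does not require the common influencer to act with equal delays. The examples giving the lower bound have smooth, pair-dependent influence functions, which depend on $N$ and $\tau$.

## 1 Introduction

A basic question about multiagent systems is how long the agents need to agree. For the Hegselmann–Krause opinion model [11] with transmission delays, consensus holds however large the delays are [7, 10]; see [15] for linear networks. Extensions cover general digraphs with communication failures [4, 5] and leader–follower systems [3]. The explicit rates in [3–5, 7] are exponentially small in the delay, and those in [4, 5] also contain a negative power of the number of agents. Here we determine how these two losses combine in the setting of Cicolani, Ouahab and Pignotti [6].

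Let the opinions $x_i(t)\in\mathbb R^d$ of $N\ge 3$ agents satisfy
$$\dot x_i(t)=\frac1{N-1}\sum_{j\ne i}\chi_{ij}a_{ij}(t)\big(x_j(t-\tau_{ij})-x_i(t)\big),\qquad t>0,\tag{1.1}$$
$$a_{ij}(t)=\psi_{ij}\big(x_i(t),x_j(t-\tau_{ij})\big),\tag{1.2}$$
with continuous data on $[-\tau,0]$. The delays satisfy $0<\tau_{ij}\le\tau$, and the $\psi_{ij}$ are continuous with values in $[\psi_0,K]$, where $0<\psi_0<K$. We have $\chi_{ij}\in\{0,1\}$ and $\chi_{ii}=0$, and we say that $i$ *listens to* $j$ if $\chi_{ij}=1$. The common influencer assumption of [6] is the following.

**(CI)** For all $i,j$ there is $k$ with $\chi_{ik}=\chi_{jk}=1$ and $\tau_{ik}=\tau_{jk}$.

Set
$$d(t)=\max_{i,j}|x_i(t)-x_j(t)|,\qquad D_0=\max_{i,j}\max_{s,t\in[-\tau,0]}|x_i(s)-x_j(t)|.$$

**Definition 1.1.** Given $N,\psi_0,K,\tau$ and the dimension, the *optimal rate* $\gamma^*$ is the largest $\gamma$ such that $d(t)\le2D_0e^{-\gamma t}$ for all $t\ge0$ and all solutions of all such systems satisfying (CI).

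Theorem 3.1 of [6] and its proof give
$$\gamma^*\ge-\frac1{3\tau}\log\Big(1-\frac{\psi_0}{K(N-1)}e^{-K\tau}(1-e^{-K\tau})\Big).$$
This multiplies the two losses. We prove that, for $d\ge2$, $N\ge7$ and $K\tau\ge C$,
$$e^{cK\tau}+Ne^{cH}\le\frac K{\gamma^*}\le e^{CK\tau}+Ne^{CH},\qquad H:=\frac{K\tau}{\sqrt{\log K\tau}},\tag{1.3}$$
where $c,C>0$ depend only on $\psi_0/K$. Thus the exponent in the factor multiplying $N$ can be divided by $\sqrt{\log K\tau}$, and by nothing of larger order. We know of no earlier bound of either kind. We do not determine the best $c$ and $C$, nor whether the lower bound holds for scalar opinions under (1.2).

The scale $H$ has a heuristic explanation. A group containing a fraction $1/r$ of the agents remembers the timing of a signal for a time of about $e^{H}$, where $H=K\tau/r$. Within this time it can bias the route of the signal by a factor $e^{H/\log K\tau}$. With $r$ groups the bias can be raised to a power of order $r^2$. The total is $e^H$ when $r^2\approx\log K\tau$.

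Several ingredients are borrowed. The duality between consensus and Markov processes is classical (see e.g. [1]). Lemma 2.1 is a form of weak regularity [9, 14], Lemma 2.3 uses ball growing [13], and Lemma 2.6 uses the forest formula of [8]. The examples adapt kinetic proofreading [12] and zigzag martingales [2]. Long-lived oscillations of other delay equations are studied in [16].

Section 2 collects preliminary lemmas, and Section 3 proves the upper bound in (1.3). Sections 4 and 5 give examples for the two terms of the lower bound.

## 2 Preliminaries

We rescale time so that $K=1$ and write $\varepsilon$ for the original ratio $\psi_0/K$. The constants $c,C$ depend only on $\varepsilon$, and $\tau$ is large. All $o(1)$ terms are uniform in $N$ and in the network. In this section and the next, the weights in (1.1) are arbitrary measurable functions $a_{ij}:\mathbb R\to[\varepsilon,1]$.

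A *walker* has a state $(i,t)$, consisting of an agent and a clock. Its clock decreases at unit speed, and it jumps to $(j,t-\tau_{ij})$ at rate $\chi_{ij}a_{ij}(t)/(N-1)$. The total rate is at most $1$. If $(I,S)$ is its state when the clock first becomes nonpositive, the variation of constants formula gives
$$x_i(t)=\mathbb E\,x_I(S).\tag{2.1}$$
We couple two walkers in stages. In each stage one or both are advanced to stopping times, each with its correct conditional law. Their *lag* is the distance between their clocks. They *meet* if they reach the same state.

Put
$$R=\lceil\sqrt{\log\tau}\rceil,\qquad\delta=R^{-R-1},\qquad\xi=\delta^{13},\qquad\ell=\delta^{-4},\qquad W=\delta^{-6}\tau.$$
Note that $1/\delta=\tau^{o(1)}$, and that $1/\delta$ exceeds every fixed power of $\log\tau$. Let $N_i=\sum_j\chi_{ij}$, and call $i$ *low* if $N_i<\delta N$. A jump from $i$ goes to any given agent with probability at most $1/(\varepsilon N_i)$.

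Let $z=\varepsilon e^{-2}$ and $\bar N_i=\max(N_i,\delta N)$. For $s\le N/\bar N_i$, waiting a time $s$ at $i$ and then jumping to $j$ has density at least $z\chi_{ij}/N$. We call this part of the law a *forced step*. It has mass $z\chi_{ij}/\bar N_i$, lasts at most $2\tau$, and does not depend on the clock. Hence two walkers at the same agent can make forced steps *together*, at the cost of one and without changing their lag. Forced steps define a sub-Markov chain, the *forced chain*.

Let $\hat\chi$ be the matrix obtained from $\chi$ by keeping only the links with $\tau_{ij}\le\sqrt\tau$. Call $i$ *thin* if, for some $l\in\{0,1,2\}$, at least $\xi N^l$ paths of length $l$ from $i$ end at low agents. Paths may repeat vertices.

**Lemma 2.1.** *The agents can be partitioned into at most $M=\exp(\xi^{-3})$ cells, each entirely thin or entirely non-thin, so that the matrices $\chi^3/N^2$ and $\hat\chi^3/N^2$ vary by at most $\xi$ on every product of two cells.*

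*Proof.* We have $(\chi^3)_{ij}/N^2=\langle u_i,(\chi/N)w_j\rangle$, where $u_i$ and $w_j$ are a row and a column of $\chi/\sqrt N$, so that $|u_i|,|w_j|\le1$. The matrix $\chi/N$ has Frobenius norm at most $1$. It is therefore within $\xi/8$, in operator norm, of a contraction of rank at most $64\xi^{-2}$. Classify the projections of $u_i$ and $w_i$ onto the corresponding singular subspaces into sets of diameter $\xi/4$. This gives at most $(C/\xi)^{128\xi^{-2}}$ classes. Do the same for $\hat\chi$, and refine according to thinness. ∎

The *volume* of a set of agents is its size divided by $N$. Draw an *arc* $X\to Y$ between cells if $\operatorname{vol}Y\ge\xi/M$ and $\chi^3\ge4\xi N^2$ on $X\times Y$. The arc is *long* if $\chi^3-\hat\chi^3\ge\xi N^2$ on $X\times Y$. Otherwise it is *short*, and then $\chi^3-\hat\chi^3\le3\xi N^2$ and $\hat\chi^3\ge\xi N^2$ on $X\times Y$. Let $\operatorname{out}X$ be the total volume of the successors of $X$.

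Along an arc $X\to Y$, three forced steps bring a walker from any agent of $X$ to a uniformly distributed agent of $Y$ with probability
$$\theta:=z^3\xi^2/M=\exp(-\tau^{o(1)}).$$
This takes time at most $6\tau$. We may require it to take at least $\sqrt\tau$ on a long arc, and at most $6\sqrt\tau$ on a short one. Two walkers following arcs into $Y$ can be made to land at the same agent.

**Lemma 2.2.**

*(a) If $X$ is not thin, then $\operatorname{out}X\ge\delta/2$.*

*(b) Two walkers at the same agent of $X$, with lag $s$, can be made to meet with probability at least $\theta e^{-8s\operatorname{out}X}$ if $X$ is not thin, and at least $\theta e^{-2s\delta}$ if it is.*

*(c) Let $X$ be non-thin. Call the next three jumps from $X$ good if they start from non-low agents, have waiting times at most $\sqrt\tau$, follow an arc, and use only links of $\hat\chi$ if that arc is short. They are good with probability at least $1-C\xi\delta^{-3}$.*

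*Proof.* Let $i\in X$ be non-thin. There are $\mu N^2$ paths of length two from $i$, with $\mu\ge\delta^2/2$. Their endpoints have mean degree $\bar\delta N$, with $\bar\delta\ge\delta(1-\xi/\mu)$. We have $(\chi^3)_{ij}\le\mu N^2$ and $\sum_j(\chi^3)_{ij}=\mu\bar\delta N^3$. Outside the successors of $X$ and a set of volume $\xi$, we have $(\chi^3)_{ij}\le5\xi N^2$. Thus
$$\operatorname{out}X\ge\bar\delta-\xi-5\xi/\mu\ge\tfrac34\bar\delta,$$
which proves (a).

At least half of these paths end at agents of degree at most $4N\operatorname{out}X$. Move the walkers together to such an agent, or to a low agent if $X$ is thin. Then let the one with the larger clock wait. This gives (b).

For (c), a given path of length $l$ whose jumps start from non-low agents has probability at most $(\varepsilon\delta N)^{-l}$. For each $l\le3$, at most $C\xi N^l$ paths are excluded. A waiting time at a non-low agent exceeds $\sqrt\tau$ with probability at most $e^{-\varepsilon\delta\sqrt\tau}$. ∎

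A *trap* is a set $Z$ of non-thin cells, with a *centre* $X\in Z$, having two properties.

- **(T1)** Each $Y\in Z$ has successors in $Z$ of volume at least $\frac12\operatorname{out}Y$, and reaches $X$ inside $Z$ by between $1$ and $\ell$ arcs.
- **(T2)** There is a set of cells $Z^\circ\ni X$ such that every cell reachable from $Z^\circ$ by at most $10$ arcs is reachable from $X$ inside $Z$ by at most $\ell$ arcs, and has successors outside $Z^\circ$ of volume at most $\delta^2$.

**Lemma 2.3.** *The cells reachable from any cell $X_0$ by at most $\ell$ arcs include a thin cell or a trap.*

*Proof.* Suppose that none of them is thin. We maintain sets of cells $Z$ and $B$ such that all successors of $Z$ lie in $Z\cup B$, and all paths of at most $10$ arcs from $Z\setminus B$ stay in $Z$. Initially $Z$ contains all cells and $B$ is empty.

For $Y\in Z$, consider the layers given by the distance from $Y$ inside $Z$. For some $n\le110\delta^{-3}$, the layers $n+1,\dots,n+11$ have total volume at most $\delta^3/10$. To *cut at* $Y$ is to add these layers to $B$ and to replace $Z$ by the layers $0,\dots,n+10$. A cut preserves both properties.

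Cut at $X_0$, and continue as long as some cut reduces $\operatorname{vol}Z$ by at least $\delta/8$. Then $\operatorname{vol}B\le\delta^2$, even after one further cut. Each $Y\in Z$ now reaches, inside $Z$ and within $\ell-1$ arcs, all of $Z$ except a volume $\delta/8$. By Lemma 2.2(a), each cell of $Z$ has successors in $Z$ of volume more than $\delta/4$. In particular $\operatorname{vol}(Z\setminus B)\ge\frac12\operatorname{vol}Z$.

By averaging, some $X\in Z\setminus B$ is reached in this way from all of $Z$ except a volume $\delta/4$. This gives (T1). For (T2), let $Z^\circ$ be the set $Z\setminus B$ obtained after one further cut at $X$. ∎

**Lemma 2.4.** *Let $Z$ be a trap with centre $X$ and volume $v$. There are $k\ge1$ and a cell $Y\in Z$, reachable from $X$ by at most $2\ell+1$ arcs, such that $k\operatorname{out}Y\le52v$ and the following holds. Two walkers in $X$ with lag at most $W$ can be brought, with probability at least $e^{-\tau/R^3}$ and in time $\tau^{1+o(1)}$, to the same uniformly distributed agent of $X$, with lag at most $k\tau$.*

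*Proof.* **Case 1.** Some closed path in $Z$ through $X$, with at most $2\ell+1$ arcs, contains a long arc. Let $Y$ minimize $\operatorname{out}$ on this path. Put $n=\lfloor2v/\operatorname{out}Y\rfloor+1$ and $k=13n$. Since $\operatorname{out}Y\le2v$, we have $k\operatorname{out}Y\le52v$.

First bring the walkers to the same agent of $X$. From this agent, consider a walker forced around the closed path until a time $13n\tau$ has elapsed. This needs at most $\tau^{1/2+o(1)}$ arcs. For $l=1,\dots,n$, record its cell at the first end of an arc after time $13l\tau$. By (T1), two of these cells, with indices $l<l'$, have a common successor $Y'\in Z$. Fix the most likely triple $(l,l',Y')$. It has probability at least $\exp(-\tau^{1/2+o(1)})$.

The forced law does not depend on the clock, so it applies to both walkers. Send the one with the larger clock to $Y'$ using the index $l'$, and the other using $l$, so that they land at the same agent. Their travel times differ by an amount in $[\tau,k\tau]$. Then move them together back to $X$. If the lag exceeded $k\tau$, it has decreased by at least $\tau$. At most $\tau^{o(1)}$ repetitions are needed.

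**Case 2.** There is no such path. Take $k=1$ and $Y=X$. By (T1) and (T2), all arcs used below are short.

By (T2) and Lemma 2.2(c), a walker in $Z^\circ$ returns to $Z^\circ$ after at most ten good triples of jumps with probability at least
$$1-(\delta/\varepsilon)^{10}-C\xi\delta^{-3}\ge1-\delta^9.$$
Such a return takes time at most $60\sqrt\tau$. The walker with the larger clock makes $\lceil4W\rceil$ consecutive returns of this kind with probability at least $e^{-C\delta^3\tau}$. The probability that $\lceil4W\rceil$ jumps take less than time $W$ is at most $e^{-W}$. So, with probability at least $\frac12e^{-C\delta^3\tau}$, this walker visits $Z^\circ$ with lag at most $60\sqrt\tau$. Now force both walkers to the same agent of $X$. The lag is at most $C\ell\sqrt\tau\le\tau$. ∎

Together with Lemma 2.2(b), this shows that two walkers in $X$ with lag at most $W$ can be made to meet with probability at least
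$$e^{-2\tau/R^3}e^{-416v\tau}.\tag{2.2}$$

The next lemma limits how much the weights can favour a rare event. It is the source of the logarithm in (1.3).

**Lemma 2.5.** *Let $g(i)$ be the probability that the forced chain from $i$ reaches a set $E$. Put $J=1/(\varepsilon z)$, take $\beta\ge(4J)^2$ and $T\ge1$, and let $\alpha=1-\log(4J)/\log\beta$. A walker from $i$ reaches $E$ within $T$ jumps, without an earlier visit to a low agent, with probability at most*
$$(CT)^{C\beta\log\beta/\delta}\,g(i)^\alpha.$$

*Proof.* Let $j\notin E$ be non-low, and let $j'$ be the next agent visited. Then $\mathbb E\,g(j')\le Jg(j)$. Call $j$ *crowded* if $g(j)>0$ and more than $\varepsilon\delta N/(4\beta)$ agents have values of $g$ in $[g(j)/4,\beta g(j)]$. If $j$ is not crowded, we split according to whether $g(j')$ lies below, in or above this interval, and obtain
$$\mathbb E\,g(j')^\alpha\le\big(4^{-\alpha}+\tfrac14+J\beta^{\alpha-1}\big)g(j)^\alpha\le g(j)^\alpha.$$
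At a crowded agent we still have $\mathbb E\,g(j')^\alpha\le Jg(j)^\alpha$.

Let $\mathcal Y$ be the set of $y=2^{-l}$ such that $[y,2y)$ contains the value of a crowded agent. Double counting gives $|\mathcal Y|\le C\beta\log\beta/\delta$. For dyadic $y\le1$, let $\Phi(y)$ be $y^\alpha$ times the probability of reaching $\{g\ge y\}$ under the restrictions in the statement. Optional stopping gives
$$\Phi(y)\le g(i)^\alpha+2JT\sum_{y'\in\mathcal Y,\ y'<y}\Phi(y').$$
Hence $\Phi(1)\le(1+2JT)^{|\mathcal Y|}g(i)^\alpha$. ∎

Our last preliminary result concerns finite chains. Let $p_{aa'}\ge0$ for $a\ne a'$ in $\{1,\dots,r\}$, and let $p_{a\partial}>0$. The states are the pairs $(a,b)$ and two absorbing states, *success* and *failure*. We give a weight $w$ to each transition between different states.

- The weight of $(a,b)\to(a',b')$ is $\min(p_{aa'},p_{bb'})$, where a coordinate that does not change is ignored.
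- The weight from $(a,b)$ to either absorbing state is $\max(p_{a\partial},p_{b\partial})$.

A transition is *basic* if it changes only one coordinate, or leads to failure, or leads from some $(a,a)$ to some $(a',a')$ or to success.

**Lemma 2.6.** *Suppose that, given any past, each transition out of $(a,b)$ has probability at most $\lambda_{ab}w$, and each basic one has probability at least $w$. Then, from any $(a,a)$, success has probability at least*
$$\big(4(r+1)^2\big)^{-(7r)^r}\prod_{a,b}\lambda_{ab}^{-1}.$$

*Proof.* The admissible laws form compact sets, and the failure probability at each step is bounded below. So the minimizing Bellman operator is a contraction. Its fixed point is a submartingale along the process, and it is the success probability of an admissible Markov chain $Q$. It suffices to treat this chain.

By the forest formula [8, Ch. 6, §3], an absorption probability is a ratio of two sums over spanning forests rooted at the absorbing states. Each term is a product of exactly one off-diagonal entry from each transient row. Thus replacing the off-diagonal entries by $\min(Q,w)$ increases the success probability by a factor at most $\prod\lambda_{ab}$. This reduces the problem to $\lambda_{ab}=1$.

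We prove by induction on $r$ that, if $\lambda_{ab}=\lambda$ for all pairs, the success probability is at least $G^{-(7r)^r}$, where $G=4(r+1)^2\lambda$. Scale $p$ and the off-diagonal entries of $Q$ together so that $\max p=p_{ee'}=1$, where possibly $e'=\partial$. Then divide these entries by $G$. Absorption probabilities are unchanged, and the chain now stays in place with probability at least $1/2$.

Let $\mathcal E$ consist of the absorbing states and the pairs not containing $e$. From any state, $\mathcal E$ is reached within two steps with probability at least $G^{-2}$. Define a chain on $\mathcal E$ by making $r$ steps and then continuing until $\mathcal E$ is reached. During such a move, the expected number of remaining steps is always at most $3G^2$.

Let $p^*_{aa'}$ be the largest product of the $p$'s along a simple path from $a$ to $a'$, allowing $a'=\partial$, and let $w^*$ be the corresponding weights. Following a best path shows that basic transitions of the new chain have probability at least $G^{-r}w^*$.

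Conversely, a coordinate that moves from $a$ to $a'$ traverses, in order, the edges of some simple path. Here we regard absorption as a move to $\partial$ of the coordinate with the larger $p_{\cdot\partial}$. Given the past, an edge $c\to c'$ is traversed during the rest of the move with probability at most $3G^2p_{cc'}$. So every new transition has probability at most $2(3rG^2)^rw^*$.

The new chain therefore satisfies the hypothesis with $r-1$ indices and a constant $G'\le G^{6r}$. Finally, $(e,e)$ moves to $(e',e')$, or to success, with probability at least $1/G$. This proves the case $r=1$ and completes the induction. ∎

## 3 Consensus with common influencers

Choose a maximal family of disjoint traps of volume greater than $1/R$. It has fewer than $R$ members. Let $X_a$, $v_a$ and $k_a$ be their centres, their volumes and the numbers given by Lemma 2.4. Choose $k_*\in\{R,R^2,\dots,R^R\}$ so that no $k_a$ lies in $(k_*,Rk_*]$.

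Let $\partial$ be the union of the thin cells, the centres of all traps of volume at most $1/R$, and the centres $X_a$ with $k_a>Rk_*$. By Lemma 2.2(b), Lemma 2.4 and (2.2),
$$\text{two walkers at one agent of }\partial\text{ with lag}\le k_*\tau\text{ can be made to meet with probability}\ge e^{-CH},\tag{3.1}$$
and this takes time at most $\tau^2$. Call the remaining centres $X_a$ *hubs*, and let $U$ be the union of $\partial$ and the hubs.

Say that an agent is *$n$-close* to a set if the forced chain reaches the set within $n$ steps with probability at least $\theta^n$. By Lemma 2.3 and maximality, every agent is $n$-close to $U$ for $n=6\ell$. As long as this property survives deleting a hub and tripling $n$, do so. We are left with hubs $X_1,\dots,X_r$, where $0\le r<R$, and with $n\le\delta^{-5}$.

**Lemma 3.1.** *Let $0\le s\le\tau^3$. A walker in a hub $X_b$ with clock $t$ can be brought, with probability at least $\exp(-\tau^{o(1)})$, to a uniformly distributed agent of $X_b$ with clock in $[t-s-W,t-s]$.*

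*Proof.* Let $E$ be the set of agents that are $(n+1)$-close to $U\setminus X_b$. It contains all low agents, and every agent outside $E$ is $(n+1)$-close to $X_b$. If half of $X_b$ were $\ell$-close to $E$, every agent would be $(2n+2+4\ell)$-close to $U\setminus X_b$, and $X_b$ would have been deleted.

So, from half of the agents of $X_b$, the forced chain reaches $E$ with probability at most $\theta^\ell+z^\ell$. By Lemma 2.5 with $\beta=(4J)^2$, a walker from such an agent avoids $E$ for $\tau^4$ jumps with probability $1-o(1)$. Force the walker to such an agent, and let it run until its clock is at most $t-s$. With probability $1-o(1)$ it is then outside $E$. Force it to $X_b$, and then to a uniform agent of $X_b$. The excess time is at most $C(n+\ell)\tau\le W$. ∎

The key estimate holds on every network.

**Proposition 3.2.** *Two walkers at the same agent, with lag at most $3\tau$, can be made to meet within time $e^{C\tau}$ with probability at least $e^{-CH}$.*

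*Proof.* Put $X_\partial=\partial$. Let $g_b$ be the probability that the forced chain reaches $X_b$, and let $\bar g_{ab}$ be its mean over $X_a$. The set
$$X_a'=\{i\in X_a:\ g_b(i)\le2(r+1)\bar g_{ab}\ \text{ for all }b\in\{1,\dots,r,\partial\}\}$$
contains at least half of $X_a$. Say that the walkers are in state $(a,b)$ if they are in $X_a'$ and $X_b'$, with lag at most $W$. *Success* means that they meet or are in the situation of (3.1). By moving together, they reach success or some state $(a,a)$ with probability at least $\exp(-\tau^{o(1)})$.

Put $\zeta_a=e^{-416v_a\tau}$ and $q_{a\partial}=\max(\bar g_{a\partial},\zeta_a)$. For hubs $a'\ne a$, put $q_{aa'}=\bar g_{aa'}$ if this is at least $\zeta_a$, and $q_{aa'}=0$ otherwise. Half of $q_{aa'}$ is carried by forced paths with at most $C\tau$ steps, because the forced chain survives $l$ steps with probability at most $z^l$. The same holds for $\bar g_{a\partial}$ when it exceeds $\zeta_a$.

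Let $\eta=e^{-3\tau/R^3}$. Each basic transition can be attempted, in time at most $\tau^4$, with probability at least $\eta$ times its weight computed from $q$:

- For $(a,b)\to(a',b)$, force the first walker to a uniform agent of $X_a$, then to $X_{a'}$, and then to $X'_{a'}$. If necessary, restore the lag by applying Lemma 3.1 to the second walker. The other coordinate is treated in the same way.
- For $(a,a)\to(a',a')$, apply Lemma 2.4 and move the walkers together.
- For success from $(a,a)$, either use (2.2), or apply Lemma 2.4 and move together to $\partial$. Recall that $k_a\le k_*$.
- Failure can simply be declared.

Set $p=\eta q/(3r)$. In one *round*, choose one of the at most $3r$ basic transitions uniformly and attempt it. Using extra randomness, accept it with overall probability exactly its weight computed from $p$.

If no transition is accepted, repeat the following until a pair state is reached. Advance the walker with the larger clock until the lag is at most $\tau$. Then try to force each walker to $U$ and, if it arrives in a hub $X_c$, on to $X_c'$. A round without an accepted transition is declared a failure in three cases:

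1. a walker visits $\partial$;
2. the round takes more than $T=\exp(\tau^{1/4})$ time or jumps;
3. a walker starting in a hub $a$ ends in a hub $a'\ne a$ with $q_{aa'}=0$.

Each repetition ends the round with probability at least $\exp(-\tau^{o(1)})$. So the second case has probability at most $e^{-\tau^2}$.

Apply Lemma 2.5 with $\beta=\tau^{1/4}$, so that $1-\alpha\le C/\log\tau$. A walker from $X_a'$ reaches $X_{a'}$ within $T$ jumps, without an earlier visit to $\partial$, with probability at most
$$\exp(\tau^{1/2+o(1)})\,\bar g_{aa'}^{\,\alpha}\le\exp(\tau^{1/2+o(1)})\,\zeta_a^{\alpha-1}\max(\bar g_{aa'},\zeta_a).$$
This includes $a'=\partial$. It bounds the unplanned changes of hub and the failures of the first and third kinds. The rounds therefore satisfy the hypothesis of Lemma 2.6 with
$$\log\lambda_{ab}\le C(v_a+v_b)\frac\tau{\log\tau}+C\frac\tau{R^3}.$$
Since $\sum v_a\le1$ and $r<R$, we get $\sum_{a,b}\log\lambda_{ab}\le CH$. Also $(7r)^r\le\tau^{o(1)}$. Thus success has probability at least $e^{-CH}$.

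Each round is the last with probability at least $e^{-C\tau}$. So half of the success probability is attained within time $e^{C\tau}$, for a larger $C$. We conclude by (3.1). ∎

We state the consensus estimate in the original units.

**Theorem 3.3.** *There is $C$, depending only on $\psi_0/K$, with the following property. Assume that $K\tau\ge C$ and that for all $i,j$ there is $k$ with $\chi_{ik}=\chi_{jk}=1$. Then, in any dimension, every solution of (1.1)–(1.2) satisfies*
$$d(t)\le2D_0\exp\Big(-\frac{Kt}{e^{CK\tau}+Ne^{CH}}\Big),\qquad t\ge0.$$

*Proof.* Let $K=1$. Given two walkers, advance the one with the larger clock until the lag is at most $\tau$. With probability at least $z/N$ they can both make a forced step to a common influencer, after which the lag is at most $3\tau$. One of $N$ attempts works with probability at least $1-e^{-z}$, and the attempts lower the smaller clock by at most $CN\tau$. Then apply Proposition 3.2.

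With $T_*=CN\tau+e^{C\tau}$, formula (2.1) now gives
$$|x_i(t)-x_j(s)|\le(1-e^{-CH})D_0\qquad\text{for all }i,j\text{ and }t,s\ge T_*-\tau.$$
Iterating, $d(t)\le(1-e^{-CH})^{\lfloor t/T_*\rfloor}D_0$. The claim follows after enlarging $C$. ∎

## 4 A HK-model with a long-lived oscillation

We again take $K=1$. Our examples are first built with time-dependent weights. Call two agents *twins* if they have the same rows and the same columns in $\chi$, $(\tau_{ij})$ and $(a_{ij}(t))$.

**Lemma 4.1.** *Consider (1.1) with measurable weights in $[\varepsilon,1]$. Suppose that every agent listens to someone, and that the agents who are listened to split into pairs of twins. Suppose that a scalar solution with data in $[0,1]$ has $d(T)\ge1/4$. Then, for $d\ge2$, there are smooth $\psi_{ij}$ with values in $[\varepsilon,1]$ and a solution of (1.1)–(1.2), with the same network and delays, such that $d(T)\ge D_0/12>0$.*

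*Proof.* By $L^1$ approximation and Grönwall's lemma, we may assume that the weights are smooth, constant near $0$ and constant from shortly before $T$ onwards, and that $d(T)\ge1/5$. Let $\nu_i>0$ be the total jump rate at $i$. Put
$$y_i(t)=\pm\exp\Big(-\int_0^{\max(t,0)}\nu_i\Big),$$
with opposite signs for twins. The delayed terms cancel in pairs, so $y$ solves (1.1).

The function $|y_i|$ is strictly decreasing for $t\ge0$. Hence $a_{ij}(t)=f_{ij}(y_i(t))$ for a smooth $f_{ij}:\mathbb R\to[\varepsilon,1]$. The planar opinions $(x_i,y_i)$ therefore solve (1.1)–(1.2), with $D_0\le\sqrt5$. Further coordinates are set to zero. ∎

Let $\kappa=\min(2,\varepsilon^{-1/5})$. Take $0<\sigma\le1$ with $\sigma\tau$ large, and put $P=\tau+1/\sigma$. Let $\Gamma$ be one of $P\mathbb Z$, $P\mathbb Z+P/2$ and $\frac P2\mathbb Z$. Define $\nu_\Gamma(t)=\kappa\sigma$ if $t$ is below the nearest point of $\Gamma$, and $\nu_\Gamma(t)=\sigma/\kappa$ otherwise. The *waiting time* of a walker is its elapsed time without the delays.

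**Lemma 4.2.** *Let a walker have total jump rate $\nu_\Gamma$, and let all delays equal $\tau$.*

*(a) If its clock starts within $P/16$ of $\Gamma$, it stays within $P/8$ of $\Gamma$ for a waiting time $e^{c\sigma\tau}$, except with probability $Ce^{-c\sigma\tau}$.*

*(b) For any start and any stopping time $S$, measured in waiting time, the expected waiting time spent farther than $P/32$ from $\Gamma$ before $S$ is at most $\sigma^{-1}e^{C\sigma\tau}+Ce^{-c\sigma\tau}\mathbb ES$.*

*Proof.* Modulo $P$, a jump raises the clock by $1/\sigma$. Fix $\mu>0$ so small that
$$\mu+\kappa(e^{-\mu}-1)<0,\qquad-\mu+\kappa^{-1}(e^\mu-1)<0.$$
Then $V=\exp(\mu\sigma\operatorname{dist}(t,\Gamma))$ has drift at most $\sigma(C-cV)$ per unit of waiting time. Dynkin's formula gives
$$\mathbb EV_S+c\sigma\,\mathbb E\int_0^SV\le V_0+C\sigma\,\mathbb ES.$$
Both claims follow from Markov's inequality. ∎

On the event in (a), successive jumps occur near successive points of one coset of $P\mathbb Z$.

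**Proposition 4.3.** *For $N\ge7$ there is a system satisfying (CI) and the hypotheses of Lemma 4.1 with $T\ge e^{c\tau}$.*

*Proof.* Take $m=\lfloor(N-1)/2\rfloor\ge3$ pairs of twins. Each pair listens to all the other pairs with delay $\tau$ and equal weights. The total rate is $\nu_\Gamma$, where $\Gamma=\frac P2\mathbb Z$ and $\sigma=\sqrt\varepsilon\,(2m-2)/(N-1)\ge\sqrt\varepsilon/2$. The one or two remaining agents listen to all pairs with weight $1$. They use the delay $\tau$ for the first two pairs and $\tau-P/2$ for the others. Then (CI) holds.

Choose data equal to $1$ within $P/8$ of $P\mathbb Z$, and to $0$ within $P/8$ of $P\mathbb Z+P/2$. Let $T\in P\mathbb Z$ be of order $e^{c\tau}$, with $c$ small. By (2.1) and Lemma 4.2(a), the paired agents have opinions $1-o(1)$ at time $T$. A walker from a remaining agent first lands within $P/16$ of $P\mathbb Z+P/2$ with probability at least $1/3-o(1)$. Hence $d(T)\ge1/3-o(1)$. ∎

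## 5 A HK-model with two long-lived groups

We now construct two groups $A$ and $B$ whose walkers reach the common influencers at different times modulo $P$. The rest of the network uses this difference to send each walker back to its own group, with error probability $e^{-cH}$.

### 5.1 An auxiliary chain

Let $r$ be a large integer, let $\Lambda$ be an even integer with $\log\Lambda\ge r^2$, and put $b=\Lambda^{12}$. Given a control $\rho(s)\in[1,\Lambda^2]$, put $e_l(s)=1$ for odd $l$ and $e_l(s)=\rho(s)$ for even $l$.

The *auxiliary chain* has states $1,\dots,r$ and runs forward in a time $s$. In state $m$ it is reassigned at rate $b^{-2m}$. It then chooses a state $l$, possibly $m$ itself, with weight $b^{-l}e_l(s)$, or exits with weight $b^{-r}$. The probabilities are proportional to these weights.

**Lemma 5.1.** *There are controls $\rho^A,\rho^B$ and a labelling of $[0,\infty)$ by $A$ and $B$, all constant between consecutive integers, with the following property. For $*\in\{A,B\}$ and any $s_0\ge0$, start the chain with control $\rho^*$ in state $r$ at time $s_0$. Except with probability $\Lambda^{-r/10}$, it exits before $s_0+b^{2r+1}$, at a time labelled $*$.*

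*Proof.* **Step 1: the chain without exit.** Write the mass of state $m$ as $b^{m-r}U_m$. The forward equations are
$$b^{2m}\dot U_m=E_m-U_m,\qquad E_m=e_mL,\qquad L=\frac{\sum_lb^{-l}U_l}{\sum_lb^{-l}e_l}.$$
Take $\rho=1$ and $U_m=1$ for $s<0$. Put $V_m=\sum_{l\le m}b^{l-m}U_l$. Then $V_0=0$, $V_r$ is constant, and
$$b^m\dot V_m=\sum_{l>m}b^{-l}(U_l-E_l).$$
We claim that
$$\Lambda^{-3}<V_m/V_{m+1}<\Lambda^3\qquad(1\le m<r)\tag{5.1}$$
at all times. Put $\eta=\Lambda^{-9}$. Up to the first violation of (5.1), we have $U_m=(1+O(\eta))V_m$ and
$$b^{2m+1}\dot V_m=(1+O(\eta))V_{m+1}-(1+O(\eta))E_{m+1}\qquad(0\le m<r).\tag{5.2}$$

Let $I$ be an interval of length $b^{2m}$ in this range of times, and let $\langle\cdot\rangle_I$ denote the mean over $I$. Integrating (5.2) with index $m-1$ gives $\langle E_m\rangle_I=\langle V_m\rangle_I+O(\eta\max_IV_m)$. By (5.2) with index $m$, the oscillation of $V_m$ on $I$ is then $O(\eta\max_IV_m)$. Hence
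$$V_m=(1+O(\eta))\langle E_m\rangle_I\quad\text{on }I.\tag{5.3}$$
For $m<r$, the relative change of $V_{m+1}$ on $I$ is $O(\Lambda^3b^{-3})$, again by (5.2). So the increment over $I$ of $x=V_m/V_{m+1}$ satisfies
$$b\,\Delta_Ix=1+O(\eta)-(1+O(\eta))\varrho_Ix,\qquad\varrho_I:=\frac{\langle E_{m+1}\rangle_I}{\langle E_m\rangle_I}\in[\Lambda^{-2},\Lambda^2].\tag{5.4}$$
On the right, $x$ may be evaluated at any point of $I$. If $I$ ends at the first violation of (5.1), this increment has the wrong sign. This proves the claim.

**Step 2: the controls.** We define *blocks* of level $m$ and length $b^{2m}$. Each has a type $y^Ay^B$. At level $1$ the types are $01$, $10$ and $22$, and $\rho^*=\Lambda^{y^*}$ on the block. A block of level $m+1$ consists of $b^2$ blocks of level $m$, arranged in two consecutive runs as follows.

| level $m+1$ | type | first run | its fraction | second run |
|---|---|---|---|---|
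| even | $00$ | $01$ | $1/2$ | $10$ |
| even | $12$ | $01$ | $1/\Lambda$ | $22$ |
| odd | $01$ | $12$ | $1/\Lambda$ | $00$ |
| odd | $22$ | $12$ | $1/2$ | $21$ |

The types $21$ and $10$ are obtained by exchanging $A$ and $B$. On $[0,\infty)$ we repeat one block of level $r$. Let $L^A$ and $L^B$ be the resulting functions $L$.

We show by induction that, on a block $I$ of level $m$, each control satisfies
$$\langle\rho L\rangle_I/\langle L\rangle_I\in[C^{-m},C^m]\,\Lambda^y,\tag{5.5}$$
where $y$ is its digit in the type. This is clear for $m=1$.

Consider a run inside a block of level $m+1$, and let $y'$ be the digit of its sub-blocks. On each of them, $\varrho$ is within a factor $C^m$ of $\Lambda^{\pm y'}$, with the upper sign when $m+1$ is even. By (5.4), after the first $b\Lambda^3$ sub-blocks, $V_m/V_{m+1}$ is within a factor $4C^m$ of $\Lambda^{\mp y'}$. The initial sub-blocks of the two runs form a fraction $2\Lambda^{-9}$ of the block, so they are negligible by (5.1).

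By (5.3), the ratio $\langle E_m\rangle/\langle E_{m+1}\rangle$ on the large block is thus within a factor $8C^m$ of $\sum f\Lambda^{\mp y'}$. Here the sum is over the two runs, and $f$ denotes their fractions. For each row of the table and each digit, this sum is within a factor $2$ of $\Lambda^{\mp y}$. This proves (5.5) with $C=16$.

**Step 3: the overlap.** For a block $I$, let $\mathcal O(I)$ be the mean of $(\langle L^A\rangle_{I'}\langle L^B\rangle_{I'})^{1/2}$ over the level-one blocks $I'\subset I$. Let $o_m(y^Ay^B)$ be the supremum of
$$\mathcal O(I)\big/(\langle L^A\rangle_I\langle L^B\rangle_I)^{1/2}$$
over the blocks of level $m$ and this type. Thus $o_1\le1$.

By Step 2, the mean of $L$ on a non-initial sub-block, divided by its mean on the large block, is at most $C^m\Lambda^{y-y'}$ if $m+1$ is even. It is at most $C^m$ if $m+1$ is odd. On initial sub-blocks it is at most $4\Lambda^5$. Therefore
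$$o_{m+1}(\text{type})\le C^m\sum_{\text{runs}}(\omega+\Lambda^{-4})\,o_m(\text{type of the run}),$$
where $\omega=f$ at odd levels and $\omega=f\Lambda^{(y^A+y^B-y'^A-y'^B)/2}$ at even levels.

The table gives $\omega\le1$ in all cases. It gives $\omega\le\Lambda^{-1/2}$ except for the passages $22\to12$, $12\to01$, $01\to00$ and their mirror images. At most three of these exceptions can occur consecutively. Hence
$$o_r\le C^{r^2}\Lambda^{-(r-4)/8}.\tag{5.6}$$

**Step 4: the exit time.** Label a level-one block $A$ if $\langle L^A\rangle\ge\langle L^B\rangle$ on it, and $B$ otherwise. Since $U_r\ge1/2$ at all times, the chain with exit is dominated by twice the solution of Step 1. Its exit density is therefore at most $2b^{-2r}L^*$.

The interval $[s_0,s_0+b^{2r+1}]$ is covered by $b+1$ blocks of level $r$, and $\langle L^*\rangle\le3$ on each of them. Using $\min(u,v)\le\sqrt{uv}$ and (5.6), an exit with the wrong label in this interval has probability at most $Cb\,C^{r^2}\Lambda^{-(r-4)/8}$.

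At each reassignment, the state $l$ is at most $\Lambda^2b^{r-l}$ times as likely as the exit. So the mean exit time is at most $3\Lambda^2b^{2r}$ from any state and time. Survival for a time $b^{2r+1}$ then has probability at most $2^{-\Lambda}$. The two errors add up to less than $\Lambda^{-r/10}$. ∎

### 5.2 The network

**Proposition 5.2.** *For $N\ge e^{CH}$ there is a system, with all delays equal to $\tau$, satisfying (CI) and the hypotheses of Lemma 4.1 with $T\ge Ne^{cH}$.*

*Proof.* Put
$$r=R,\qquad n=\lfloor c_1\tau/r^3\rfloor,\qquad h=nr^2,\qquad u=e^{-C_1h}.$$
The large constant $C_1$ will be fixed first, and then the small constant $c_1$. Let $\Lambda$ be the largest even integer with $\Lambda^2\le\kappa^{nr}$. Then $e^{ch}\le\Lambda^r\le e^{Ch}$ and $n^n\le e^{h}$.

**Step 1: the classes.** We first describe a Markov chain on classes of agents. It depends on a parameter $\rho\in[1,\Lambda^2]$.

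The *gate* contains classes $G_0,\dots,G_r$. From each $G_l$ to each neighbour $G_{l\pm1}$ there is a separate path of $n$ steps, through $n-1$ further classes. Each step has probability $1/n$ on a downward path and $\rho^{1/(nr)}/n\le\kappa/n$ on an upward path. The remaining probability leads back to $G_l$. Observed on $G_0,\dots,G_r$, the gate is a birth and death chain whose stationary weights at $G_r$ and $G_0$ have ratio $\rho$. Even if $\rho$ varies in time, the mean hitting time of $G_0$ is at most $Cr(2\kappa^n)^rn^{n+1}\le e^{Ch}$.

Next take classes $F_1,\dots,F_r$. From $F_m$ the chain moves to $G_0$ with probability $1-\exp(-u^2b^{-2m})$, and otherwise stays in $F_m$. At each visit to $G_0$, before making a gate step, it moves to each $F_m$ with $m$ odd with probability $ub^{-m}$, and exits with probability $ub^{-r}$. At $G_r$ it likewise moves to each $F_m$ with $m$ even with probability $ub^{-m}$.

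The exit leads to the middle class of a *line* of $2\lceil\tau\rceil-1$ classes. Two more classes $A$ and $B$ are attached at the ends of the line.

For $X$ in the gate or among the $F_m$, let $p_{XY}$ be the transition probabilities at $\rho=1$. For other values of $\rho$ they change by a factor at most $\kappa$. For $X$ on the line and $Y$ a neighbour, put $p_{XY}=1/(2\lceil\tau\rceil)$. Finally put $p_{AA}=p_{BB}=1$. All nonzero entries are at least $e^{-Ch}$, and
$$\sum_Y\max_Xp_{XY}\le5r.\tag{5.7}$$

**Step 2: agents and weights.** Fill the classes with pairs of twins. Each agent of $X$ listens to $\lceil p_{XY}N/(20r)\rceil$ pairs of $Y$ other than its own. Add three further pairs to $F_r$. Every agent listens with weight $\varepsilon$ to each of these three pairs, except its own. We call these links *weak*. They ensure (CI).

By (5.7), fewer than $N$ agents are needed when $N\ge e^{Ch}$. The others join $A$, and nobody listens to them. Put $\sigma=\sqrt\varepsilon/(10r)$ and $P=\tau+1/\sigma$. Since $\kappa^2<\varepsilon^{-1/2}$, any rate from $X$ to $Y$ within a factor $\kappa^2$ of $\sigma p_{XY}$ is produced by weights in $[\varepsilon,1]$.

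Fix $T\in P\mathbb Z$. We prescribe the rates on the non-weak links as follows.

- The total rate is $\nu_\Gamma$, with $\Gamma=P\mathbb Z$ in $A$, with $\Gamma=P\mathbb Z+P/2$ in $B$, and with $\Gamma=\frac P2\mathbb Z$ in the gate and in the $F_m$.
- In the gate and in the $F_m$, the destination is chosen as in Step 1. We use $\rho=\rho^A(ju^2)$ within $P/4$ of $T-jP$, and $\rho=\rho^B(ju^2)$ within $P/4$ of $T-(j+\frac12)P$.
- On the line, at clock $t$, the rate is $\kappa\sigma p_{XY}$ towards the end named by the label of $u^2(T-t)/P$. It is $\sigma p_{XY}$ in the other direction.

**Step 3: one excursion.** Ignore the weak links. Let a walker start in $F_r$ with clock in $[e^{CH},T]$ and within $P/16$ of $P\mathbb Z$. We claim that it reaches $A$ within time $e^{CH}$, except with probability $e^{-cH}$.

As long as its clock stays within $P/8$ of $P\mathbb Z$, its classes follow the chain of Step 1 with control $\rho^A$. Give each step the duration $u^2$, and couple this chain to the auxiliary one by identifying $F_m$ with $m$.

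A stay in $F_m$ is an exponential time of rate $b^{-2m}$, rounded up to a multiple of $u^2$. A stay in the gate has mean duration at most $ue^{Ch}$. For constant $\rho$, an excursion from $G_0$ in the closed gate visits $G_r$ on average $\rho$ times, and its number of steps has second moment at most $e^{Ch}$. So such an excursion is diverted to $F_l$ with probability $ub^{-l}e_l(1+O(ue^{Ch}))$, and similarly for the exit. The destination on leaving the gate thus has the reassignment law, up to an error $ue^{Ch}$.

The auxiliary chain is reassigned at rate at most $1$, and we follow it for a time $b^{2r+1}\le e^{Ch}$. Therefore, except with probability $\sqrt u\,e^{Ch}$, all of the following hold: no reassignment falls within $3\sqrt u$ of an integer, the two times differ by at most $\sqrt u$, and all destinations agree. The constants in these coupling estimates do not depend on $C_1$. Choose $C_1$ so that the error is at most $e^{-h}$.

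Now choose $c_1$ so small that Lemma 4.2(a) covers these $e^{Ch}$ steps. This is possible because $\sigma\tau$ is of order $H$. From now on $h$ is also of order $H$.

By Lemma 5.1, except with probability $e^{-cH}$, the walker enters the line when the label is $A$, and the label then remains $A$ for a clock time longer than $\tau^3$. The biased walk on the line reaches $A$ within $C\tau$ steps and time $\tau^3$, except with probability $e^{-c\tau}$. This proves the claim. The same argument applies to $P\mathbb Z+P/2$ and $B$.

**Step 4: conclusion.** Start a walker in $A$ with clock $T$. It can leave $A$ only by a weak jump, and weak jumps have rate at most $6/(N-1)$. It is in $A$ when its clock reaches $0$ unless one of the following occurs:

1. it makes a weak jump from $A$ farther than $P/32$ from $P\mathbb Z$;
2. an excursion fails the claim of Step 3;
3. it makes a weak jump during an excursion, or with clock in $[0,e^{CH}]$.

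The expected number of visits to $A$ and of excursions is at most $C(1+T/N)$. Apply Lemma 4.2(b) to each visit to $A$, and Step 3 to each excursion. The three events have total probability at most
$$C(1+T/N)\big(e^{-cH}+e^{CH}/N\big).$$
This is less than $1/4$ if $N\ge e^{C_2H}$ and $T$ is of order $Ne^{c_2H}$, with $C_2$ large and $c_2$ small. The same holds for $B$. Take data equal to $1$ on $A$ and to $0$ elsewhere. Then (2.1) gives $d(T)\ge1/2$. ∎

Returning to the original units, we obtain the counterpart of Theorem 3.3.

**Theorem 5.3.** *Let $0<\psi_0<K$. There are $c,C>0$, depending only on $\psi_0/K$, such that the following holds for $d\ge2$, $N\ge7$ and $K\tau\ge C$. Some system (1.1)–(1.2) satisfying (CI), with smooth influence functions taking values in $[\psi_0,K]$, has a solution with*
$$d(T)\ge D_0/12>0\qquad\text{at a time}\qquad T\ge K^{-1}\big(e^{cK\tau}+Ne^{cH}\big).$$
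*Consequently, the optimal rate satisfies (1.3).*

*Proof.* Let $K=1$. If $N\ge e^{C_2H}$, apply Lemma 4.1 to whichever of Propositions 4.3 and 5.2 gives the larger time. Otherwise $Ne^{cH}\le e^{c\tau}$, and Proposition 4.3 suffices. In both cases the stated bound follows after decreasing $c$.

Definition 1.1 now gives $\gamma^*T\le\log24$, which is the lower bound in (1.3) after a further decrease of $c$. The upper bound is Theorem 3.3. ∎
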